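\documentclass{article}

\usepackage[margin=3.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\define}[1]{\textbf{#1}}

\title{Minimal intersection radius of growing ellipsoids\\ from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Giunti, Hill, and Ye that expresses the Minimal Intersection Radius (MIR) of $n$ growing, non-homogeneous ellipsoids in $\R^d$ through an optimization over the probability simplex.
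We complete a square and compare an optimal weight vector with a perturbed one.
The resulting inequality places points of each ellipsoid arbitrarily close to the predicted point of first contact, and the full theorem follows because ellipsoids are closed.
No derivative, duality theorem, separation theorem, or continuity of minimizers is used.
We also recover the LP-type property of the MIR and the bound $d+1$ on its combinatorial dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we derive from first principles the radius at which finitely many growing ellipsoids first share a point.
Each ellipsoid has its own center and shape, and all are dilated about their centers by a common factor $r$.
The first $r$ at which they all meet is the minimal intersection radius (MIR).
It is the value at which a simplex enters an ellipsoidal \v Cech filtration, which is why Giunti, Hill, and Ye \cite{GHY} set out to compute it.

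Their main result \cite[Theorems 2.12 and 2.13]{GHY} can be described as follows.
Average the quadratic functions defining the ellipsoids, with weights chosen to make the minimum of the average as large as possible.
Then this minimum is the square of the MIR, and it is attained at the point of first contact.

Call the minimum $\rho^2$ and the minimizer $m$.
Averaging shows at once that the ellipsoids cannot meet before radius $\rho$, so the real task is to show that, at radius $\rho$, each of them contains $m$.
To do so, we give the $j$-th quadratic $q_j$ an extra weight $t>0$ and observe that the new minimizer $y$ satisfies
\[
\norm{y-m}_A^2+t\,q_j(y)\leqslant t\rho^2 ,
\]
for a norm $\norm{\cdot}_A$ independent of $t$.
The second term puts $y$ in the $j$-th ellipsoid, and the first puts $y$ within $\rho\sqrt t$ of $m$.
As $t$ is arbitrary, $m$ is in that ellipsoid too (see Figure~\ref{fig:key}).

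\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\foreach \x/\s in {0/1, 6.2/0.35}{
  \begin{scope}[shift={(\x,0)}]
    \fill[blue!25] (0,0) ellipse (1.5 and 0.8);
    \begin{scope}[shift={(2.1,0.2)}, rotate=60, scale=\s]
      \draw[dashed] (0,0) ellipse (1.2 and 0.9);
    \end{scope}
    \fill (0,0) circle (0.05) node[left] {$c_j$};
    \fill (2.1,0.2) circle (0.05) node[above] {$m$};
  \end{scope}
}
\fill (1.35,0.1) circle (0.05) node[below] {$y$};
\end{tikzpicture}
\caption{Why $m$ cannot lie outside the $j$-th ellipsoid (shaded). The ellipsoid of radius $\rho\sqrt t$ around $m$ (dashed) has to meet it for every $t>0$, as on the left. If $m$ were outside, this would fail for small $t$, as on the right.}
\label{fig:key}
\end{figure}

We complete the square in Lemma~\ref{lem:square}, and we prove the inequality and the theorem in Section~\ref{ssec:convex}.
In Section~\ref{ssec:lp}, we deduce the LP-type formulation of \cite{GHY}.
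None of the proofs relies on a cited result.

\subsection{Related work}\label{ssec:related}

Covering an intersection of ellipsoids by averaging their quadratic functions is an old idea; see Kahan \cite{Kahan}.
For two ellipsoids, the largest minimum of the average is the contact function of Perram and Wertheim \cite{PW}, and the same averages underlie the overlap test of Gilitschenski and Hanebeck \cite{GH}.
For any number of ellipsoids of fixed size, Boyd and Vandenberghe \cite[\S5.8]{BV} obtain a feasibility certificate from Lagrange duality.

The theorem we prove is due to \cite{GHY}.
The proof given there uses strong duality under Slater's condition (Lemma 2.5), the gradient and Hessian of the objective, found by differentiating a matrix inverse (Lemmas 2.9 and 2.10), and the KKT conditions (Lemma 2.11).
Strong duality and the Hessian can be pruned from that argument.
What remains still needs the gradient formula, obtained either by calculation or from Danskin's theorem \cite{Danskin}, followed by a first-order optimality condition.
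One can instead deduce the result from a minimax theorem such as Sion's \cite{Sion}, or from a separation theorem, but then the main step is carried by the theorem quoted.

The closest argument to ours, and the most elementary one we know, is the classical proof of the minimax theorem for strictly convex functions, usually attributed to Shiffman; see \cite[Ch.~1]{Karlin} and \cite[Ch.~VI]{ET}.
We borrow from it the idea of perturbing the optimal weights and evaluating at the \emph{perturbed} minimizer $y$.
In our setting, that proof has two stages.
The first shows that $q_j(y)\leqslant\rho^2$.
The second shows that $y\to m$ as $t\to0$, by extracting a convergent subsequence and identifying its limit through uniqueness of the minimizer; for quadratics, continuity of matrix inversion would also do.
Our simplification is to remove the second stage.
The first stage discards a term that is exactly $\norm{y-m}_A^2$, and when this term is kept, one inequality gives both conclusions.

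Keeping such a remainder is a familiar device elsewhere, for example in the projection theorem for Hilbert spaces and in Kemperman's treatment of channel capacity \cite{Kemperman}.
For Euclidean balls, our perturbation is the Frank--Wolfe step used to approximate minimal enclosing balls \cite{Clarkson,Yildirim}.
Finally, LP-type problems \cite{MSW} arising from a maximum of quasiconvex functions are studied in general in \cite{ABE,Eppstein}.
The arguments of Section~\ref{ssec:lp} are standard and are included for completeness.

\section{Minimal Intersection Radius}\label{sec:mir}

We follow the notation of \cite{GHY}, except that centers are written $c_i$ instead of $\tilde c_i$.
Let $S_{++}^d$ be the set of real symmetric positive definite $d\times d$ matrices.
Each $A\in S_{++}^d$ defines a norm $\norm{z}_A=\sqrt{z^\top Az}$ on $\R^d$.
Fix $n\geqslant1$, centers $c_1,\dotsc,c_n\in\R^d$, and orientation matrices $A_1,\dotsc,A_n\in S_{++}^d$, and set $q_i(x)=\norm{x-c_i}_{A_i}^2$.

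\begin{definition}\label{def:mir}
The $i$-th \define{growing ellipsoid} is the family of closed sets
\[
E_r(c_i,A_i)=\{x\in\R^d\colon q_i(x)\leqslant r^2\},\qquad r\geqslant0 .
\]
The \define{minimal intersection radius} is $r^*=\inf\{r\geqslant0\colon\bigcap_{i=1}^nE_r(c_i,A_i)\neq\emptyset\}$.
\end{definition}

Let $\Delta^n=\{\lambda\in\R^n\colon\lambda_i\geqslant0,\ \sum_i\lambda_i=1\}$ be the probability simplex, with vertices $e_1,\dotsc,e_n$.

\begin{definition}\label{def:weights}
For $\lambda\in\Delta^n$, let $Q_\lambda=\sum_i\lambda_iq_i$ and
\begin{align*}
A(\lambda)&=\sum_i\lambda_iA_i\in S_{++}^d, &
b(\lambda)&=-\sum_i\lambda_iA_ic_i,\\
m(\lambda)&=-A(\lambda)^{-1}b(\lambda), &
h(\lambda)&=\sum_i\lambda_ic_i^\top A_ic_i-b(\lambda)^\top A(\lambda)^{-1}b(\lambda).
\end{align*}
The \define{objective} is $F=-h$, the \define{dual function} is $g(\lambda;r)=h(\lambda)-r^2$, and the \define{covering ellipsoid} is $E_{\lambda,r}=\{x\in\R^d\colon Q_\lambda(x)\leqslant r^2\}$.
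\end{definition}

The only matrix computation behind the theorem is the usual completion of the square.

\begin{lemma}\label{lem:square}
For all $\lambda\in\Delta^n$ and $x\in\R^d$,
\begin{equation}\label{eq:square}
Q_\lambda(x)=\norm{x-m(\lambda)}_{A(\lambda)}^2+h(\lambda).
\end{equation}
In particular, $h(\lambda)=Q_\lambda(m(\lambda))=\min_xQ_\lambda(x)\geqslant0$.
\end{lemma}

\begin{proof}
Omitting the argument $\lambda$, we have $Q_\lambda(x)=x^\top Ax+2b^\top x+\sum_i\lambda_ic_i^\top A_ic_i$ and $\norm{x-m}_A^2=x^\top Ax+2b^\top x+b^\top A^{-1}b$.
The difference is $h$.
\end{proof}

\subsection{MIR as a convex optimization problem}\label{ssec:convex}

By Lemma~\ref{lem:square}, $h$ is a pointwise minimum of linear functions of $\lambda$.
Hence $F=-h$ is convex and lower semicontinuous, and it has a minimizer on the compact set $\Delta^n$.
The statements below apply to every minimizer, and their proofs use none of these properties of $F$.

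\begin{lemma}\label{lem:key}
Let $\lambda^*$ minimize $F$ over $\Delta^n$, and write $m=m(\lambda^*)$, $A=A(\lambda^*)$, and $\rho=\sqrt{h(\lambda^*)}$.
Then $m\in E_\rho(c_j,A_j)$ for every $j$.
\end{lemma}

\begin{proof}
For $t>0$, let $\mu=(\lambda^*+te_j)/(1+t)\in\Delta^n$ and $y=m(\mu)$.
Then $Q_\mu(y)=h(\mu)\leqslant\rho^2$, that is, $Q_{\lambda^*}(y)+t\,q_j(y)\leqslant(1+t)\rho^2$.
By \eqref{eq:square}, this reads
\begin{equation}\label{eq:key}
\norm{y-m}_A^2+t\,q_j(y)\leqslant t\rho^2 .
\end{equation}
Both terms on the left are non-negative, so $y\in E_\rho(c_j,A_j)$ and $\norm{y-m}_A\leqslant\rho\sqrt t$.
Thus the closed set $E_\rho(c_j,A_j)$ has points arbitrarily close to $m$, and so contains $m$.
\end{proof}

We can now read off Theorems 2.12 and 2.13 of \cite{GHY}, together with their Lemma 2.11.

\begin{theorem}\label{thm:main}
Let $n\geqslant1$, $c_1,\dotsc,c_n\in\R^d$, and $A_1,\dotsc,A_n\in S_{++}^d$, and let $\lambda^*$ be any minimizer of $F$ over $\Delta^n$.
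\begin{enumerate}
\item For every $r\geqslant0$, we have $\bigcap_{i=1}^nE_r(c_i,A_i)\neq\emptyset$ if and only if $g(\lambda^*;r)\leqslant0$.
\item The MIR is attained and equals
\[
r^*=\sqrt{h(\lambda^*)}=\sqrt{-F(\lambda^*)}=\max_{1\leqslant i\leqslant n}\norm{c_i-m(\lambda^*)}_{A_i}.
\]
Every index $i$ with $\lambda_i^*>0$ attains this maximum.
\item We have $g(\lambda^*;r^*)=0$ and $\bigcap_{i=1}^nE_{r^*}(c_i,A_i)=E_{\lambda^*,r^*}=\{m(\lambda^*)\}$.
\item We have $r^*=0$ if and only if $c_1=\dotsb=c_n$, in which case $m(\lambda^*)=c_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m$, $A$, and $\rho$ be as in Lemma~\ref{lem:key}, so that $g(\lambda^*;r)=\rho^2-r^2$.
Averaging the inequalities $q_i(x)\leqslant r^2$ and applying \eqref{eq:square} gives
\[
\bigcap_{i=1}^nE_r(c_i,A_i)\ \subseteq\ E_{\lambda^*,r}=\{x\in\R^d\colon\norm{x-m}_A^2\leqslant r^2-\rho^2\}.
\]
The right-hand side is empty for $r<\rho$ and equals $\{m\}$ for $r=\rho$.
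By Lemma~\ref{lem:key}, the left-hand side contains $m$ for $r\geqslant\rho$.
This proves $r^*=\rho$ and statements 1 and 3.

The numbers $q_i(m)$ are at most $\rho^2$, and their $\lambda^*$-weighted average is $Q_{\lambda^*}(m)=\rho^2$.
So those with positive weight equal $\rho^2$, which completes statement 2.
Statement 4 follows because $r^*$ is attained and $E_0(c_i,A_i)=\{c_i\}$.
\end{proof}

Note that the cases $n=1$ and $\rho=0$, vanishing weights, and non-unique minimizers $\lambda^*$ need no separate treatment.

\subsection{MIR as an LP-type problem}\label{ssec:lp}

We finish by deducing the combinatorial results of \cite[\S2.3]{GHY}.
For a non-empty $S\subseteq\{1,\dotsc,n\}$, let $\ell(S)$ be the MIR of the ellipsoids indexed by $S$, and set $\ell(\emptyset)=-\infty$.
By Theorem~\ref{thm:main} applied to this subfamily, its ellipsoids have exactly one common point $x_S$ at radius $\ell(S)$, and
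\begin{equation}\label{eq:sub}
\ell(S)^2=\max\{h(\lambda)\colon\lambda\in\Delta^n,\ \lambda_i=0\text{ for all }i\notin S\}.
\end{equation}
As in \cite{GHY}, locality comes from the uniqueness of $x_S$.

\begin{corollary}\label{cor:lp}
The function $\ell$ is of \define{LP-type}: for all $S\subseteq T\subseteq\{1,\dotsc,n\}$ and every index $i$,
\begin{enumerate}
\item (monotonicity) $\ell(S)\leqslant\ell(T)$;
\item (locality) if $\ell(S)=\ell(T)=\ell(S\cup\{i\})$, then $\ell(T\cup\{i\})=\ell(T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Monotonicity holds because adding ellipsoids can only shrink an intersection.
The hypothesis of locality forces $S\neq\emptyset$.
Both $x_T$ and $x_{S\cup\{i\}}$ are then common points of the ellipsoids indexed by $S$ at radius $\ell(S)$, so both equal $x_S$.
Hence $x_S$ lies in every ellipsoid indexed by $T\cup\{i\}$ at that radius.
This gives $\ell(T\cup\{i\})\leqslant\ell(T)$, and monotonicity gives equality.
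\end{proof}

A \define{basis} is a set $B$ such that $\ell(S)<\ell(B)$ for all $S\subsetneq B$, and the \define{combinatorial dimension} is the largest size of a basis.
We bound it with the elimination step from the usual proof of Carath\'eodory's theorem.

\begin{proposition}\label{prop:dim}
The combinatorial dimension of $\ell$ is at most $d+1$.
\end{proposition}

\begin{proof}
Let $|B|\geqslant d+2$, let $\lambda$ attain the maximum in \eqref{eq:sub} for $B$, and put $m=m(\lambda)$, so that $\sum_i\lambda_iA_i(m-c_i)=0$.
The $d+1$ homogeneous linear equations
\[
\sum_iv_i=0,\qquad\sum_iv_iA_i(m-c_i)=0
\]
have a non-zero solution $v$ supported in $B$.
Replacing $v$ by $-v$ if necessary, we may assume $\sum_iv_iq_i(m)\geqslant0$.
Some entry of $v$ is negative, so there is a largest $s\geqslant0$ with $\mu=\lambda+sv\in\Delta^n$, and for this $s$ we have $\mu_k=0$ for some $k\in B$.
Since $\sum_i\mu_iA_i(m-c_i)=0$, we get $m(\mu)=m$.
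By \eqref{eq:sub} and Lemma~\ref{lem:square},
\[
\ell(B\setminus\{k\})^2\geqslant h(\mu)=Q_\mu(m)\geqslant Q_\lambda(m)=\ell(B)^2 ,
\]
so $B$ is not a basis.
\end{proof}

\section{Conclusion and future directions}

We have obtained the intersection certificate, the formulas for the MIR, and the point of first contact from the identity \eqref{eq:square} and the inequality \eqref{eq:key}.
Optimality of the weights enters only once, through a comparison along the segments joining $\lambda^*$ to the vertices of the simplex.
The Frank--Wolfe method searches along these same segments, so it would be natural to test it against the solvers benchmarked in \cite{GHY}.

\end{document}
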